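\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\FB}{\text{GFT}_{\text{FB}}}
\newcommand{\SB}{\text{GFT}_{\text{SB}}}
\newcommand{\RO}{\text{GFT}_{\text{RO}}}
\newcommand{\SO}{\text{GFT}_{\text{SO}}}
\newcommand{\BO}{\text{GFT}_{\text{BO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{\bfseries The Limit of Equal-Revenue Search for the Random Offerer Mechanism in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Myerson--Satterthwaite theorem, private information can force a loss of gains from trade (GFT) in bilateral trade. The Random Offerer (RO) mechanism is the standard simple way to limit this loss. Cai, Gupta, Li, and Mehta showed that the ratio of first-best GFT to the GFT of RO can reach $2.0749$. They fixed the buyer to be the discrete equal-revenue distribution on $\{1,\dots,H\}$, with $H=20000$, and let AlphaEvolve search over seller distributions on $\{0,\dots,H\}$.

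In this work, we determine how far that search can go. Its optimum is $\rho_\infty-\Theta(H^{-\gamma})$, where $\mathbf{2.1727}<\rho_\infty<\mathbf{2.1728}$ and $\gamma\approx0.0954$, and it is at most $2.13$ for $H=20000$. The best previous upper bound was $e$. For the limiting problem $H=\infty$, we construct an optimal seller and prove that no bounded buyer distribution exceeds $\rho_\infty$ against it. In that limit, optimizing one side at a time can therefore stall below the known general lower bound of $2.2886$. Finally, over all bounded instances, the better of the seller-offering and buyer-offering mechanisms has the same worst-case ratio as RO, and its worst-case ratio to the second best is exactly $2$.
\end{abstract}

\section{Introduction}

In bilateral trade, a seller with private cost $s$ faces a buyer with an independent private value $b$, and a sale creates gains from trade (GFT) of $b-s$. In general, no mechanism that is Bayesian incentive compatible (BIC), individually rational (IR), and budget balanced (BB) achieves the first-best (FB) GFT~\cite{MS83}. The Random Offerer (RO) mechanism lets a fair coin decide which trader makes a take-it-or-leave-it offer. Its loss is measured by
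\[
\rho=\frac{\FB}{\RO}.
\]
The worst case $\rho^*$ over all pairs of distributions lies between $2.2886$~\cite{SC26} and $e$~\cite{BWZ26}.

Cai, Gupta, Li, and Mehta~\cite{CGLM26} approached $\rho^*$ by computer search. They fixed the buyer to satisfy $\Pr[b\ge m]=1/m$ for $m=1,\dots,H$, searched over sellers on $\{0,\dots,H\}$, and found $\rho\approx2.0749$ at $H=20000$. They suggested continuing the search by optimizing the two sides alternately. Jo~\cite{Jo26} later exceeded $2.172768$ with a continuous equal-revenue buyer. Such examples do not reveal how much room is left, and to our knowledge no upper bound better than $e$ was known for this search space.

In this work, we solve the optimization problem behind the search. Let $\rho_H$ be its optimum. We obtain three results.

\begin{enumerate}
\item \textbf{The ceiling and the rate} (Theorem~\ref{thm:main}). There is a constant $\rho_\infty\in(2.1727,2.1728)$, determined by an ordinary differential equation, such that $\rho_H<\rho_\infty$ for all $H$ and
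\[
\rho_\infty-\rho_H=\Theta(H^{-\gamma}),\qquad \gamma\approx0.0954 .
\]
Coming within $\varepsilon$ of the ceiling thus takes a domain of size $\Theta(\varepsilon^{-1/\gamma})$, where $1/\gamma\approx10.5$. Moreover, $\rho_{20000}\le2.13$.

\item \textbf{Alternation can stall} (Theorem~\ref{thm:trap}). In the limit $H=\infty$, the equal-revenue buyer and its optimal seller form a coordinatewise global maximum of $\rho$. Replacing either one cannot raise the ratio, although $\rho_\infty<\rho^*$.

\item \textbf{The better of the two sub-mechanisms} (Theorem~\ref{thm:best}). Let SO and BO denote the seller-offering and buyer-offering mechanisms. The instance of~\cite{CGLM26} has $\FB/\max\{\SO,\BO\}\approx1.4387$. We show that, over all bounded instances, the supremum of this ratio equals $\rho^*\ge2.2886$. With the second best in the numerator, the supremum is exactly $2$.
\end{enumerate}

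We do not change the known bounds on $\rho^*$ itself. The first two results show that this search space cannot reach them, and that alternating from its limiting optimum does not help.

\section{Related Work}

\paragraph{Efficiency in Bilateral Trade.}
The second-best GFT, denoted $\SB$, is the most that a BIC, IR, and BB mechanism can obtain. Brustle, Cai, Wu, and Zhao~\cite{BCWZ17} introduced RO and proved that $\RO\ge\SB/2$. Liu, Qin, Ren, and Wang~\cite{LQRW26} proved the tight bound $\SB\ge\FB/2$.

\paragraph{Performance of the Random Offerer Mechanism.}
\begin{itemize}
\item The upper bound on $\rho^*$ has gone from $8.23$~\cite{DMSW22} to $3.15$~\cite{Fei22}, $\pi$~\cite{Jo26}, and $e$~\cite{BWZ26}.
\item The inequality $\rho^*>2$ is due to~\cite{CGMZ21,BDK21}. The record of $2.2886$ is due to Shang and Chen~\cite{SC26}. Their buyer is obtained by moving equal-revenue values downward, so it lies outside the search space studied here.
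\item The work closest to ours is that of Jo~\cite{Jo26}, whose seller has a tilted power-law tail followed by a segment of constant virtual cost. Our optimal seller has the same shape. What we add is the matching upper bound, which shows that Jo's example is within $4\cdot10^{-5}$ of optimal for its buyer, together with the rate on finite domains and the optimality of the buyer.
\item For $\max\{\SO,\BO\}$, Babaioff, Dobzinski, and Kupfer~\cite{BDK21} proved lower bounds of about $2.02$ against the first best and $4/3$ against the second best. They left open the gap between $4/3$ and $2$.
\end{itemize}

\paragraph{Search and Certificates.}
The search in~\cite{CGLM26} uses AlphaEvolve~\cite{AE25}. Our upper bounds apply to any search method. They combine a form of Myerson's ironing inequality~\cite{Mye81} with two standard tools: a verification argument from optimal control and a shooting argument for differential equations.

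\section{Problem Formulation}

\subsection{Bilateral Trade Setting}
The cost $s$ and the value $b$ are independent, nonnegative, and bounded. We write $F(x)=\Pr[s\le x]$ and $\Phi(b)=\int_0^bF=\E_s(b-s)^+$.

\subsection{Efficiency Benchmarks}
The first best is $\FB=\E(b-s)^+$. In SO, the seller offers a price $p$ maximizing $(p-s)\Pr[b\ge p]$. In BO, the buyer offers a price $p(b)$ maximizing $(b-p)F(p)$. Then $\RO=(\SO+\BO)/2$.

As in the evaluation code of~\cite{CGLM26}, the seller picks the highest optimal price and the buyer picks the lowest. This rule minimizes GFT, so our upper bounds hold under every tie-breaking rule.

\subsection{Approximation Ratio and Objective}
Let $\rho_H$ be the supremum of $\rho$ over sellers on $\{0,\dots,H\}$ with $\FB>0$, when the buyer is supported on $\{1,\dots,H\}$ with $\Pr[b\ge m]=1/m$.

Dividing all types by $H$ and multiplying the buyer's probabilities by $H$ leaves every GFT unchanged. The buyer then becomes a measure $\mu_H$ with $\mu_H([x,1])=1/x$ at the grid points $x=m/H$, $m\ge1$. Its limit is the measure $\mu_\infty$ on $(0,1]$ with $\mu_\infty([x,1])=1/x$ for all $x\in(0,1]$. Against each of these buyers every seller asks for price $1$, so $\SO=\E(1-s)$. For $x\le t\le1$, put
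\[
L_H(x)=\int(b-x)^+\,d\mu_H,\qquad R_H(x,t)=\int_{b>t}(b-x)\,d\mu_H .
\]
Then $R_H(x,1)=0$. For $t<1$ and integers $m\le n<H$,
\begin{align*}
L_\infty(x)&=\ln\frac1x, & R_\infty(x,t)&=\ln\frac1t+1-\frac xt,\\
L_H\Big(\frac mH\Big)&=\sum_{j=m+1}^H\frac1j, & R_H\Big(\frac mH,\frac nH\Big)&=L_H\Big(\frac nH\Big)+\frac{n-m}{n+1}.
\end{align*}

\section{Methodology: Convex Certificates}

We bound $\rho$ for all sellers at once by exhibiting a single convex function. The numerical facts used below are evaluations of elementary functions, and the main ones are collected in Appendix~\ref{app:num}.

\subsection{The Certificate Inequality}

\begin{lemma}\label{lem:cert}
Let $s$ take values in $[0,M]$, and put $t(s)=\inf\{b\in[0,M]:p(b)\ge s\}$, with $\inf\emptyset=M$. Then $t(s)\ge s$, $t(0)=0$, and BO trades whenever $t(s)<b\le M$. If $U$ is convex and $C^1$, with $U(M)=U'(M)=0$ and $\E[U(s)+s|U'(s)|]<\infty$, then
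\[
\E\big[U(s)+(t(s)-s)U'(s)\big]\ge0 .
\]
If $s$ has no atom at $0$, it suffices that $U$ be defined on $(0,M]$.
\end{lemma}

\begin{proof}
The offer $p(b)$ is nondecreasing and at most $b$, which gives the first claims. The buyer's profit $u(b)=\max_p(b-p)F(p)$ is convex, with subgradient $F(p(b))$ and $u(0)=0$. Hence
\[
u(b)=\int_0^bF(p(z))\,dz=\E(b-t(s))^+ .
\]
Fix $z$ and take $b=t(z)$. Since $t$ is nondecreasing,
\[
(b-z)F(z)\le u(b)=\E[(b-t(s))\I(s\le z)].
\]
That is, $\E[(z-t(s))\I(s\le z)]\ge0$. Integrate this against the nonnegative measure $dU'(z)$, and use $U(s)+(t-s)U'(s)=\int_{z\ge s}(z-t)\,dU'(z)$.
\end{proof}

Take $M=1$ and $H\le\infty$. Suppose that $U$ satisfies
\begin{equation}\label{eq:cert}
U(x)+(t-x)U'(x)+L_H(x)-\lambda(1-x)\le\lambda R_H(x,t)
\end{equation}
at every pair $(x,t)=(s,t(s))$. Taking expectations gives $\FB\le\lambda(\SO+\BO)$, that is, $\rho\le2\lambda$.

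\subsection{Constructing the Certificate}

Fix $\lambda\in[1.065,1.09]$ and put $\kappa=1-1/\lambda$. Let $\beta\in(0,1)$ solve $-\ln(1-\beta)=\lambda\beta$, and put
\[
x_1=1-\beta,\qquad N=\ln(1-\beta)+(\lambda-1)\ln\beta .
\]
For $T\in[3.3,3.4]$, put $w_0=1-\frac{\ln T}{T-2}$, $x_0=w_0/T$, and
\[
\Psi(\lambda,T)=N+\ln\frac1{x_0}-(\lambda-1)\ln(1-x_0)-\lambda(1-w_0)T .
\]
By Appendix~\ref{app:num}, $\Psi(\lambda,\cdot)$ has a unique zero, which depends smoothly on $\lambda$. From now on $T$ is this zero. We have $0.024<x_0<0.0371$, $0.08<w_0<0.126$, and $N<-0.265$.

For $x\le x_0$, define $w(x)<1/2$ and $y=w(1-w)$ by
\begin{equation}\label{eq:ode}
xy'=f(x,y):=\frac{w}{1-w}\,(\kappa+x-y),\qquad w(x_0)=w_0 .
\end{equation}
Let $A(x)=\ln(1/x)-\lambda(1-x)$ and $D(w)=\ln(1/w)-(1-w)(2-w)$. Define $P$ and $V$ as follows.
\[
\begin{array}{lll}
\toprule
\text{range} & P(x) & V(x)\\
\midrule
x\le x_0 & \lambda y/x & \lambda\big(\ln(1/x)-D(w)\big)\\
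x_0\le x\le x_1 & N+\ln(1/x)-(\lambda-1)\ln(1-x) & (1-x)P(x)\\
x_1\le x\le 1 & 0 & A(x)\\
\bottomrule
\end{array}
\]
Our certificate is $U=V-A$. We will see that $U'=-P$, so the slack in \eqref{eq:cert} for $H=\infty$ is
\[
S(x,t)=\lambda R_\infty(x,t)-V(x)+(t-x)P(x).
\]

\begin{lemma}\label{lem:cont}
Suppose that $w$ exists and stays in $[0.06,0.2]$ on $[a,x_0]$, where $0<a\le x_0$. Then $U$ is convex and $C^1$ on $[a,1]$, $U'=-P$, and $S(x,t)\ge0$ for $a\le x\le t\le1$. Moreover, $S(x,x/w(x))=0$ for $x\le x_0$, and $S(x,1)=0$ for $x\in[x_0,x_1]$.
\end{lemma}

\begin{proof}
At $x_1$ we have $P=A=0$. At $x_0$, the two formulas for $P$ agree because $\Psi=0$, and both formulas for $V$ give $\lambda(1-w_0)(T-w_0)$. Differentiating, with $D'(w)=-(1-w)(1-2w)/w$, gives $U'=-P$ on each range. Also
\[
U''=\frac{\lambda w}{x^2}\Big(1-\frac{\kappa+x}{1-w}\Big)\quad(x<x_0),\qquad
U''=\frac{1/x-\lambda}{1-x}\quad(x_0<x<x_1).
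\]
Both are positive, since $\kappa+x_0<0.12$ and $\lambda x_1<1$. So $U$ is convex.

\emph{Case $x\le x_0$ and $t<1$.} With $r=t/x$,
\[
S/\lambda=D(w)+y(r-1)-\ln r+1-1/r .
\]
The derivative in $r$ is $y-\frac1r(1-\frac1r)$, which vanishes at $1/(1-w)$ and $1/w$. So the minimum over $r\ge1$ is attained at $r=1$ or $r=1/w$. The values there are $D(w)\ge D(0.2)>0.169$ and $0$.

\emph{Case $x\le x_0$ and $t=1$.} We have $S(x_0,1)=0$ and $\partial_xS(x,1)=1/x-\lambda-(1-x)U''$. Since $w/x>1.6$, we get $(1-x)U''>0.96\cdot1.6\cdot0.85/x>1/x$. The derivative is therefore negative, and $S(x,1)\ge0$.

\emph{Case $x_0\le x\le x_1$.} Here $S=\lambda R_\infty(x,t)-(1-t)P(x)$, which is $0$ at $t=1$. For fixed $t<1$ it is concave in $x$, so it suffices to check $x=x_0$ and $x=\min\{t,x_1\}$. The first was treated above. The second holds because $P(x_1)=0$ and $P(t)\le\ln(1/t)$ for $t\in[x_0,x_1]$.

\emph{Case $x\ge x_1$.} Here $P=0$ and $V=A\le0$, since $A$ is convex and vanishes at $x_1$ and $1$.
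\end{proof}

\subsection{Passing to the Discrete Domain}

\begin{lemma}\label{lem:grid}
If $w$ exists and stays in $[0.06,0.2]$ on $[\min\{1/H,x_0\},x_0]$, then $\rho_H\le2\lambda$.
\end{lemma}

\begin{proof}
Use $U$ on $[1/H,1]$ and extend it linearly to $[0,1/H]$. We verify \eqref{eq:cert}.

\emph{The cost $0$.} Here $t(0)=0$ and $R_H(0,0)=L_H(0)\ge\ln H$. It thus suffices to show that $U(x)+xP(x)-\lambda\le(\lambda-1)\ln H$ at $x=1/H$. For $x\le x_0$, the left side is $(\lambda-1)\ln H-\lambda(D(w)-y+x)$, and $D(w)>0.169>y$. For $x\in[x_0,x_1]$, it is $P(x)-\ln(1/x)-\lambda x<0$. For $x\ge x_1$, it is $-\lambda$.

\emph{Positive costs.} Let $x=m/H$ with $m\ge1$. As $t$ grows between consecutive grid points, the right side of \eqref{eq:cert} is constant and the left side does not increase. So we may take $t=n/H$ with $m\le n\le H$. Put
\[
e_m=\ln\frac Hm-L_H\Big(\frac mH\Big)=\sum_{j=m+1}^H\Big(\ln\frac j{j-1}-\frac1j\Big).
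\]
The $j$th summand lies between $\frac1{2(j-2/3)(j+1/3)}$ and $\frac1{2(j-1)j}$. Telescoping gives
\[
0\le e_n\le\frac1{2n},\qquad e_m-e_n\ge\frac{n-m}{2(m+1/3)(n+1/3)} .
\]
The slack in \eqref{eq:cert} is
\[
S_H(m,n)=\lambda R_H(x,t)+e_m-V(x)+(t-x)P(x).
\]
For $n=H$ this equals $S(x,1)+e_m\ge0$. For $n<H$,
\[
S_H(m,n)=S(x,t)+e_m-\lambda e_n-\lambda q,\qquad q=\frac{n-m}{n(n+1)} .
\]
We distinguish four cases with $n<H$.

(i) \emph{$n\ge3m$.} The bounds above give $e_m-e_n\ge1.35q$ and $e_n\le q$. Hence $S_H\ge(2.35-2\lambda)q\ge0$.

(ii) \emph{$n<3m$ and $x\le x_0$.} Here $3m<H$, and for $m<j\le 3m$,
\[
S_H(m,j)-S_H(m,j-1)=\lambda\Big(\frac ym-\frac{j-m}{j(j+1)}\Big).
\]
The subtracted term is unimodal in $j$, and at $j=3m$ it is at least $1/(6m)>y/m$. So the negative increments form a final segment, and $S_H(m,\cdot)$ is minimized over $[m,3m]$ at an endpoint. The endpoint $3m$ is covered by (i). At the other, $S_H(m,m)=\lambda D(w)-(\lambda-1)e_m>0.169-0.045$.

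(iii) \emph{$n<3m$ and $x_0<x\le0.3$.} We have
\[
L_H(x)-R_H(x,t)\le\int_m^{3m}\Big(\frac1z-\frac1{3m}\Big)dz<0.432 .
\]
Also $P(x)\le\ln(1/x)-0.23$, which gives $V(x)/\lambda\le\ln(1/x)-0.5$ by Appendix~\ref{app:num}. Thus $S_H\ge\lambda(0.5-0.432)-(\lambda-1)e_m>0$.

(iv) \emph{$x>0.3$.} Here $P(x)\le P(0.3)<1$, so $V-(t-x)P\le1-x$. The atom of $\mu_H$ at $1$ gives $R_H(x,t)\ge1-x$.
\end{proof}

\subsection{The Critical Parameter}

Let $\bar w<1/2$ solve $\bar w(1-\bar w)=\kappa$, and put $\gamma=\bar w/(1-\bar w)$.

\begin{lemma}\label{lem:crit}
There is $\lambda_*\in(1.08635,1.0864)$ for which the solution of \eqref{eq:ode} exists on $(0,x_0]$ and satisfies
\[
\kappa+\bar wx+0.05x^2\le y(x)\le\kappa+\bar wx+0.06x^2 .
\]
In particular, $0.087\le w\le0.0902$ and $w=\bar w+O(x)$.
\end{lemma}

\begin{proof}
Let $\lambda\in[1.08635,1.0864]$, so that $x_0<0.028$. Put $y_c=\kappa+\bar wx+cx^2$, and regard $\alpha=w/(1-w)$ as a function of $y$. By the mean value theorem, for some $\eta\in[\kappa,y_c]$,
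\[
f(x,y_c)-xy_c'=x^2\big[\alpha'(\eta)(\bar w+cx)(1-\bar w-cx)-(2+\gamma)c\big].
\]
Here $\alpha'=(1-w)^{-2}(1-2w)^{-1}$. For $c\in[0.05,0.06]$ and $x\le0.028$, the first term in brackets lies in $[0.115,0.120]$. The bracket is therefore positive for $c=0.05$ and negative for $c=0.06$.

Consequently, as $x$ decreases, a solution that is above $y_{0.06}$ stays above it, and one that is below $y_{0.05}$ stays below it. The two sets of $\lambda$ for which these events occur are thus disjoint, and they are relatively open. By Appendix~\ref{app:num}, the first contains $1.08635$ and the second contains $1.0864$. Since an interval is connected, some $\lambda_*$ lies in neither.
\end{proof}

We set $\rho_\infty=2\lambda_*$, and from now on $\gamma\approx0.0954$ denotes the value at $\lambda_*$. Theorem~\ref{thm:main} shows that $\lambda_*$ is unique.

\section{Results}

\subsection{Main Result}

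\begin{theorem}\label{thm:main}
There are constants $c_1,c_2>0$ such that, for every $H\ge1$,
\[
c_1H^{-\gamma}\le\rho_\infty-\rho_H\le c_2H^{-\gamma}.
\]
Here $2.1727<\rho_\infty<2.1728$. Moreover, $\rho_{20000}\le2.13$.
\end{theorem}

\begin{proof}[Proof of the upper bounds on $\rho_H$]
Take $\lambda=\lambda_*-\varepsilon$ with $\varepsilon$ small, and let $\delta$ be the difference between the solutions $y$ of \eqref{eq:ode} for $\lambda$ and for $\lambda_*$. Below, $K$ and $K'$ are absolute constants. By smooth dependence on $\lambda$, we have $|\delta|\le K\varepsilon$ on $[0.02,x_0]$.

At $\lambda_*$ we have $\partial_yf=-\gamma+O(x+|y-\kappa|)$, and the solution satisfies $y-\kappa=O(x)$. So, as long as $|\delta|\le0.01$, the function $d=|\delta|+K\varepsilon/\gamma$ satisfies
\[
|xd'|\le(\gamma+Kx+Kd)\,d .
\]
If $d(z)\le3K'\varepsilon z^{-\gamma}$ on $[x,0.02]$, then Gr\"onwall's inequality gives
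\[
d(x)\le K'\varepsilon x^{-\gamma}\exp\big(3KK'\varepsilon x^{-\gamma}/\gamma\big),
\]
provided $K'$ is large enough in terms of $K$. Let $\varepsilon=cH^{-\gamma}$ with $c$ a small constant. For $x\ge1/H$, the exponential is then less than $3$, and $3K'\varepsilon x^{-\gamma}<0.01$. By continuity, the assumed bound holds down to $x=1/H$. Hence $w$ stays in $[0.06,0.2]$, and Lemma~\ref{lem:grid} gives $\rho_H\le\rho_\infty-2cH^{-\gamma}$.

For $H=20000$, take $\lambda=1.065$. By Appendix~\ref{app:num}, $0.1044<w_0<0.1067$ and $x_0<0.0318$, so $y(x_0)>\kappa+x_0$. As $x$ decreases, $y$ therefore increases, with $-xy'\le\frac w{1-w}(y-\kappa)$. At a point $x$ where $w$ reaches $0.2$,
\[
\ln\frac{x_0}x\ge\int_{0.1067}^{0.2}\frac{(1-w)(1-2w)}{w\,(w(1-w)-\kappa)}\,dw>6.5>\ln(20000\,x_0).
\]
So $w\le0.2$ on $[1/20000,x_0]$, and Lemma~\ref{lem:grid} applies.
\end{proof}

The evaluator of~\cite{CGLM26} rounds the buyer's tail probabilities to multiples of $10^{-15}$. This changes the bound $2.13$ by less than $10^{-9}$. Indeed, $\FB$ and $\BO$ are nonnegative linear combinations of these probabilities, and $\SO\ge\Pr[b=H]\,\E(H-s)$ always holds.

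\subsection{The Extremal Distribution}

From now on $\lambda=\lambda_*$. Define the seller distribution
\[
F_*(x)=
\begin{cases}
\dfrac{\beta}{1-x_0}\exp\Big(-\displaystyle\int_x^{x_0}\frac{w(z)}{1-w(z)}\,\frac{dz}z\Big), & 0<x\le x_0,\\[2ex]
\beta/(1-x), & x_0\le x\le x_1,\\
1, & x\ge x_1,
\end{cases}
\]
where $x_0\approx0.0271$ and $\beta\approx0.1547$. By Lemma~\ref{lem:crit}, $F_*(x)=\Theta(x^\gamma)$ and $F_*'(x)=O(x^{\gamma-1})$.

Its virtual cost $t(x)=x+F_*/F_*'$ equals $x/w(x)$ on $(0,x_0)$ and $1$ on $(x_0,x_1)$. On $(0,x_0)$,
\begin{equation}\label{eq:slope}
t'=\frac{1-xw'/w}{w},\qquad \frac{xw'}w=\frac{\kappa+x-y}{(1-w)(1-2w)}\in(0,0.04).
\end{equation}
So $t$ increases there from $0$ to $t_0=1/T\approx0.3014$. The derivative of $(b-p)F_*(p)$ in $p$ is $F_*'(p)(b-t(p))$. Hence the buyer offers $t^{-1}(b)$ if $b\le t_0$, offers $x_0$ if $t_0\le b\le1$, and offers $x_1$ if $b>1$. In particular, $t$ is the threshold of Lemma~\ref{lem:cert}.

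\begin{proposition}\label{prop:limit}
Against $\mu_\infty$, every seller on $[0,1]$ with $0<\FB<\infty$ has $\rho\le\rho_\infty$, and $F_*$ attains equality.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cont} holds for every $a>0$, and $U+x|U'|=O(1+\ln(1/x))$. So Lemma~\ref{lem:cert} gives the inequality. For $F_*$, inequality \eqref{eq:cert} is tight at every $(s,t(s))$, and $\BO=\E R_\infty(s,t(s))$. Finally,
\[
\E[U(s)+(t(s)-s)U'(s)]=\int_0^{x_1}(UF_*)'\,dx=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound on $\rho_H$ in Theorem~\ref{thm:main}]
We may assume that $H$ is large. Draw $s\sim F_*$ and round it up to the grid. We compare this seller, facing $\mu_H$, with $F_*$ facing $\mu_\infty$. Rounding up does not increase $\SO$. The new first best is
\[
\sum_{m=0}^{H-1}\frac{F_*(m/H)}{m+1}\ge\int_0^{1-1/H}\frac{F_*(z)}{z+2/H}\,dz=\int_0^1\frac{F_*(z)}z\,dz-O(H^{-\gamma}).
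\]
Let $C(b)$ be the GFT that value $b$ generates in BO against $F_*$. The profit $(b-p)F_*(p)$ increases up to $p(b)$ and does not increase afterwards. So the offer on the grid is at most $p(b)+1/H$. Since $p(b)=\Theta(b)$, value $b$ now generates at most
\[
C(b)+b\big[F_*(p(b)+1/H)-F_*(p(b))\big]=C(b)+O(b^\gamma/H).
\]
As $C$ is nondecreasing, $\int C\,d\mu_H\le\int C\,d\mu_\infty$. Also $\int b^\gamma\,d\mu_H=O(H^{1-\gamma})$. Thus $\BO$ grows by at most $O(H^{-\gamma})$, and Proposition~\ref{prop:limit} gives $\rho_H\ge\rho_\infty-O(H^{-\gamma})$.
\end{proof}

\subsection{Alternating Between the Two Sides}

By Proposition~\ref{prop:limit}, changing the seller cannot improve the pair $(F_*,\mu_\infty)$. Changing the buyer cannot improve it either.

\begin{theorem}\label{thm:trap}
Against $F_*$, every buyer distribution with bounded support satisfies $\FB\le\rho_\infty\RO$.
\end{theorem}

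\begin{proof}
Write $F=F_*$, and let $C$ be as above. Put
\[
B=\Phi-\lambda C,\qquad \Lambda(b)=\frac{\lambda\Phi(b)}b,\qquad K(b,\psi)=\E_s[(b-s)\I(s<\psi)]=\Phi(\psi)+(b-\psi)F(\psi).
\]
Then $\FB-\lambda\BO=\E B(b)$, and $\Lambda$ is nondecreasing. On $(0,x_0)$, the elasticity $xF'/F$ lies in $[0.0953,0.0992]$, and $F$ is concave because $F''=F(2-t')/(t-x)^2$.

\emph{Step 1: $B$ is nondecreasing on $[0,1]$.} With $p=p(b)$, we have $C=(b-p)F(p)+\Phi(p)$. By the envelope theorem,
\[
B'(b)=F(b)-\lambda F(p)(1+p').
\]
For $b\in(t_0,1)$, this is at least $F(t_0)-\lambda F(x_0)>0$. For $b<t_0$, \eqref{eq:slope} gives $0.087\le p'\le0.094$, and $b/p=1/w(p)$. The elasticity of $F$ is at least $x$ on $(x_0,x_1)$, so
\[
\ln\frac{F(b)}{F(p)}\ge0.0953\ln\frac1{0.0902}-\int_{0.027}^{0.0953}\frac{0.0953-x}x\,dx>0.177>\ln(1.094\lambda).
\]

\emph{Step 2: a certificate for the buyer's side.} Define $W$ by $W(0)=W'(0)=0$, with $W''=B'(b)/b$ on $(0,1)$ and $W''=0$ beyond $1$. Then $W$ is convex, and $bW'-W=B$ on $[0,1]$. By Proposition~\ref{prop:limit},
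\[
W'(1)=\int B\,d\mu_\infty=\lambda\Phi(1)=\Lambda(1).
\]
Take $M\ge1$ above the buyer's support. Reflecting all types by $x\mapsto M-x$ exchanges the two traders. So Lemma~\ref{lem:cert} gives thresholds $\psi(b)\in[0,b]$ such that
\[
\SO\ge\E K(b,\psi(b)),\qquad \E[W(b)+(\psi(b)-b)W'(b)]\ge0 .
\]
It therefore suffices to show that $W(b)+(\psi-b)W'(b)+B(b)\le\lambda K(b,\psi)$ whenever $0\le\psi\le b$. For $b\le1$, this reads
\begin{equation}\label{eq:buyer}
\psi W'(b)\le\lambda K(b,\psi).
\end{equation}
For $b>1$, the left side is $\psi\Lambda(1)-B(1)+(1-\lambda)\Phi(b)\le\psi\Lambda(1)$. If $\psi\le1$, we conclude by \eqref{eq:buyer} at $b=1$. If $\psi>1$, we use $\lambda K(b,\psi)=b\Lambda(b)\ge\psi\Lambda(1)$. So only \eqref{eq:buyer} remains.

\emph{Step 3: $W'\le\Lambda$ on $(0,1]$.} For $b\le x_0$, we have $F(b)/F(p)\le0.087^{-0.0992}$, which gives $B'\le0.074F$. Hence
\[
W'(b)\le\frac{0.074}{0.0953}F(b)<\frac{\lambda}{1.0992}F(b)\le\Lambda(b).
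\]
For $b\in[x_0,t_0]$, Appendix~\ref{app:num} gives $W'(b)\le W'(t_0)<0.85\beta<\Lambda(x_0)\le\Lambda(b)$. For $b\in(t_0,1)$,
\[
b(\Lambda-W')'=(\lambda-1)F(b)+\lambda F(x_0)-\Lambda(b)<0,
\]
again by Appendix~\ref{app:num}. Since $\Lambda(1)=W'(1)$, the claim follows.

\emph{Step 4: proof of \eqref{eq:buyer}.} If $\psi\ge x_1$, then $\lambda K(b,\psi)=b\Lambda(b)$, and Step 3 applies.

Next let $\psi\in[x_0,x_1]$. Define $\Omega$ on $[x_0,1]$ to be the constant $W'(t_0)$ up to $t_0$, to equal $W'$ on $[t_0,x_1]$, and to follow the tangent of $W'$ at $x_1$ afterwards. The function $W''=(F(b)-\lambda F(x_0))/b$ increases on $(t_0,x_1)$ and decreases on $(x_1,1)$. So $\Omega$ is convex and $\Omega\ge W'$.

The function $g(b)=\lambda K(b,\psi)/\psi$ is affine. By Step 3, $g(\psi)=\Lambda(\psi)\ge\Omega(\psi)$. By Appendix~\ref{app:num}, $g(1)\ge3\lambda\beta>3.2\beta>\Omega(1)$. Hence $g\ge\Omega\ge W'$ on $[\psi,1]$.

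Finally let $\psi\le\psi_0:=\min\{b,x_0\}$. On $(0,\psi_0)$, the derivative $\partial_\psi K=(b-\psi)F'(\psi)$ is decreasing, and $K(b,0)=0$. So $K(b,\psi)/\psi\ge K(b,\psi_0)/\psi_0$. The case $\psi_0=b$ is Step 3, and the case $\psi_0=x_0$ was just treated.
\end{proof}

\subsection{The Better of the Two Sub-Mechanisms}

We now drop all restrictions on the buyer, other than bounded support.

\begin{theorem}\label{thm:best}
Over all bounded instances with $\FB>0$, and under our tie-breaking rule,
\[
\sup\frac{\FB}{\max\{\SO,\BO\}}=\rho^*\qquad\text{and}\qquad\sup\frac{\SB}{\max\{\SO,\BO\}}=2 .
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from $\max\{\SO,\BO\}\ge\RO$, the second using $\RO\ge\SB/2$~\cite{BCWZ17}.

For the first lower bound, scale any instance $(s,b)$ into $[0,1]$. We build a new instance from independent copies. The new cost is $s$ with probability $\varepsilon$ and $3-b$ otherwise. The new value is $3-s$ with probability $\varepsilon$ and $b$ otherwise. This places the original instance on $[0,1]$ and its mirror image on $[2,3]$. The new instance is symmetric, so its two sub-mechanisms have equal GFT. Its first best is at least $2\varepsilon(1-\varepsilon)\FB$.

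A buyer in $[0,1]$ makes the same offer as before. For a buyer with value $v\in[2,3]$, the low sellers add $\varepsilon(v-p)$ to the profit from each price $p\ge2$. This term decreases in $p$, so the offer is no higher than in the mirror instance alone. Each sub-mechanism therefore has GFT at most $\varepsilon(1-\varepsilon)(\BO+\SO)+3\varepsilon^2$. As $\varepsilon\to0$, the resulting lower bound on the ratio tends to $\FB/\RO$.

For the second lower bound, we use the equal-revenue pair of~\cite{BDK21}, who treated $H=2$. Let $b$ and $H-s$ both be discrete equal-revenue on $\{1,\dots,H\}$, with $H\ge2$, and put $h_H=\sum_{j\le H}1/j$. Then $\SO=\BO=h_H/H$.

Consider the mechanism that trades exactly when $s=0$ or $b=H$. The price is $1$ if only $s=0$ holds, $H-1$ if only $b=H$ holds, and $H/2$ if both hold. This mechanism is IR and BB.

A buyer of value $b$ earns $(b-1)/H$ from any report below $H$, and earns
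\[
\frac{b-H/2}{H}+\Big(1-\frac1H\Big)(b-H+1)
\]
from reporting $H$. The former is at least as large when $b<H$, and the latter is larger when $b=H$. The seller is symmetric, so the mechanism is BIC. Its GFT is $(2h_H-1)/H$, so the ratio is at least $2-1/h_H$, which tends to $2$.
\end{proof}

\section{Conclusion}

Searching over sellers against the discrete equal-revenue buyer has a ceiling of $\rho_\infty\approx2.1728$, and the ceiling is approached only at rate $H^{-\gamma}$ with $\gamma\approx0.0954$. In the limit, the optimum cannot be improved from either side, although better instances exist. A search that is to find them from this point must change both distributions together, or accept moves that do not raise the ratio.

Theorem~\ref{thm:trap} concerns the limiting pair only. It does not rule out gains from alternation on a finite domain, such as the step to $2.08$ reported in~\cite{CGLM26}, and we have not bounded the total of such gains. We also leave open the exact ceiling for equal-revenue buyers on arbitrary supports.

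\appendix
\section{Numerical Evaluation}\label{app:num}

\paragraph{The zero of $\Psi$.}
On $[3.3,3.4]$ we have $dw_0/dT\in[0.40,0.49]$, $w_0\in(0.08,0.126)$, and $x_0\in(0.024,0.0371)$. These give $\partial_T\Psi<-1.9$. Also $dN/d\lambda=\ln\beta-1$, so $N$ and $\Psi$ decrease in $\lambda$. Since $\Psi(1.09,3.3)>0.05$ and $\Psi(1.065,3.4)<-0.1$, the zero exists, is unique, and is smooth in $\lambda$. At $\lambda=1.065$, we have $\beta\approx0.119531$ and $N\approx-0.26537$.

\paragraph{Lemma~\ref{lem:grid}, case (iii).}
The function $\ln(1/x)-(1-x)(\ln(1/x)-0.23)/1.065$ has a unimodal derivative. On $[0.024,0.3]$ it has one local minimum, about $0.522$ near $x=0.0275$, and its value at $0.3$ is about $0.564$. So it exceeds $0.5$ throughout.

\paragraph{Lemma~\ref{lem:crit}.}
At $T=3.31802$ we have $w_0\approx0.09002275$, $x_0\approx0.02713147$, and $y_0:=w_0(1-w_0)\approx0.08191865$. The remaining values, rounded, are as follows.
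\[
\begin{array}{cccccc}
\toprule
\lambda&\beta&N&\bar w&\Psi(\lambda,3.31802)&(y_0-\kappa-\bar wx_0)/x_0^2\\
\midrule
1.08635&0.1546447&-0.3291814&0.0870670&+2.1\cdot10^{-4}&0.095\\
1.08640&0.1547248&-0.3293247&0.0871183&-7.9\cdot10^{-5}&0.036\\
\bottomrule
\end{array}
\]
So the zero of $\Psi$ is above $3.31802$ in the first row and below it in the second. For $c\le0.06$, the quantity $y_0-y_c(x_0)$ increases with $T$. Hence the solution starts above $y_{0.06}$ in the first row and below $y_{0.05}$ in the second. For every $\lambda$ in between, $|T-3.31802|<0.0002$.

\paragraph{The case $H=20000$.}
For $\lambda=1.065$, we have $\Psi(\lambda,3.35)>0.009$ and $\Psi(\lambda,3.355)<-0.006$, which gives the stated bounds on $w_0$ and $x_0$. Here $\bar w\approx0.065296$. By partial fractions, the integral in the proof of Theorem~\ref{thm:main} equals
\[
\Big[-\frac{\ln w}\kappa+\frac{1-\bar w}{\bar w}\ln(w-\bar w)+\frac{\bar w}{1-\bar w}\ln(1-\bar w-w)\Big]_{0.1067}^{0.2}\approx6.58,
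\]
whereas $\ln(20000\cdot0.0318)<6.46$.

\paragraph{Theorem~\ref{thm:trap}.}
On $[x_0,x_1]$ we have $\Phi(b)=\beta(k_0-\ln(1-b))$, and the elasticity bounds give $k_0\in[-0.0022,-0.002]$. Also $\lambda F(x_0)/\beta\in[1.1166,1.1168]$ and $W'(1)/\beta=\lambda(k_0+1-\ln\beta)\approx3.112$. Integrating $W''$ downward from $1$ gives
\[
W'(x_1)/\beta\approx2.214,\qquad W'(t_0)/\beta\approx0.827,\qquad \Omega(1)/\beta\approx3.19 .
\]
At $b=x_0,\ t_0,\ 0.45,\ 0.7$, the ratio $\Lambda(b)/\beta$ exceeds $1.01,\ 1.28,\ 1.43,\ 1.86$, respectively. At $b=0.45,\ 0.7,\ 1$, the ratio $((\lambda-1)F(b)+\lambda F(x_0))/\beta$ is below $1.28,\ 1.41,\ 1.68$, respectively. Both ratios are nondecreasing, so the second is smaller than the first on $[t_0,1]$. Finally, for $\psi\in[x_0,x_1]$,
\[
K(1,\psi)/\beta-3\psi=k_0+1-\ln(1-\psi)-3\psi\ge k_0+\ln3-1>0 .
\]

\end{document}
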